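# Adaptive Consensus with Weight Resets Works for All Linear Agents and Riccati Designs Exactly When the Permanent Links Form a Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the completely distributed guaranteed-performance protocol of Xi, Wang, Liu and Wang, each link adapts its weight, and the weight restarts from 1 whenever the link is added anew. This paper determines which switching signals tolerate that rule, for undirected topologies on $N$ agents that are connected at every instant. Consensus is reached for all linear agents, all Riccati designs and all initial states if and only if the links that are eventually never removed form a connected graph. No dwell time can replace this condition. If it fails, a simple agent model of order $N-1$ with a large translation factor bursts forever from almost every initial state. Moreover, for every stabilizable and exponentially unstable agent, arbitrarily small impulses then prevent consensus once the Riccati solution is scaled down sufficiently. The cost per added link is bounded with a sharp worst-case order, and storing one number per agent is shown to remove the obstruction. Extensions to Lipschitz agents and two explicit examples are also given.

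## I. Introduction

Consensus underlies flocking, formation keeping and network synchronization. For unstable agents, the coupling strength that it requires depends on the algebraic connectivity of the network, which no single agent knows. Adaptive protocols avoid this difficulty by letting each link raise its weight in response to the disagreement between its endpoints [1], [2].

These protocols have been extended to switching topologies. Li *et al.* [3, Theorem 5] proved consensus under arbitrary switching among connected undirected graphs, provided that an absent link keeps its weight until it returns. An event-triggered protocol for such graphs is given in [4], and random link failures were recently treated in [5] with adaptive gains attached to agents. Xi *et al.* added a quadratic cost over all pairs of agents, for fixed topologies in [6] and for switching ones in [7]. The protocol of [7] has a distinctive rule: a newly added link always starts from weight 1, so an agent needs no record of former neighbors. Assuming bounded weights, [7, Theorem 1] asserts that its Riccati gains give consensus with finite cost under any positive dwell time.

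A reset, however, discards what a link has learned. One may hope that rare or staggered resets are harmless, since young links could learn while old links hold the network together. Three questions arise that do not seem to have been studied: (i) Which switching signals tolerate resets? (ii) Can lost weights be relearned while the disagreement stays small? (iii) How much can each added link cost?

The answers differ from earlier work in three respects. Firstly, the switching signals that work for all linear agents and Riccati designs are characterized exactly, whereas [3], [4] and [7] give sufficient conditions. In particular, the assertion of [7] does not hold as stated, even when all weights are bounded. Secondly, for sufficiently low gains and unstable agents without imaginary-axis eigenvalues, a small disagreement is shown to permit only a small total amount of learning, however long it lasts and however the topology switches. Bursting under poor excitation [8], [9] and destabilizing limit gains [10] are known in adaptive control. The new point is an estimate uniform over all reset schedules. Thirdly, the cost is bounded in terms of the initial state and the number of added links, while the bound in [7] contains an integral of the unknown trajectory.

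Section II states the problem. Section III proves the criteria for linear agents, and Section IV treats Lipschitz agents. Section V gives two examples, and Section VI concludes.

*Notations:* $\mathbf 1^\perp\subset\mathbb R^N$ is the space of vectors with zero sum, and $\mathcal D=\mathbf 1^\perp\otimes\mathbb R^d$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) and Frobenius norms, and $s_+=\max\{s,0\}$. A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis, and *exponentially unstable* if it has one with positive real part.

## II. Problem description

### A. Modeling switching topologies

The topology $G(t)$ is a connected undirected graph on $N\ge3$ nodes with link set $E(t)$. It is piecewise constant and right-continuous, with finitely many switches in each bounded interval. A dwell time is assumed only where stated. A link is *added* at time $t$ if it belongs to $E(t)\setminus E(t^-)$, where $E(0^-)=\emptyset$. It is *permanent* if it is present at all sufficiently large times. The permanent links form the *permanent graph* $G_\infty$ on the same $N$ nodes.

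For a pair $e=\{i,k\}$, let $b_e$ be the difference of the $i$th and $k$th unit vectors. Laplacians are regarded as operators on $\mathbf 1^\perp$, so their smallest eigenvalue $\lambda_{\min}$ is the algebraic connectivity. For a connected graph with unit weights, $\lambda_{\min}\ge2(1-\cos(\pi/N))\ge4/N^2$ by [11]. The sum of $b_eb_e^T$ over all pairs equals $NI$ on $\mathbf 1^\perp$, so

$$\Big\|\sum_e c_eb_eb_e^T\Big\|\le N\max_e|c_e|. \tag{1}$$

### B. Describing consensus with weight resets

The agents, with states $x_i\in\mathbb R^d$, and the protocol of [7] are

$$\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_{k}w_{ik}(x_k-x_i),\qquad \dot w_{ik}=\|K(x_k-x_i)\|^2 . \tag{2}$$

The last equation holds while the link is present. The weight is set to 1 whenever the link is added, and it is taken to be 0 while the link is absent. A *Riccati design* consists of a translation factor $\gamma>0$ and symmetric matrices $R,Q>0$ with

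$$RA+A^TR-\gamma RBB^TR+2Q\le0,\qquad K=B^TR. \tag{3}$$

Such designs exist whenever $(A,B)$ is stabilizable.

Let $\bar x$ be the average state, $\xi_i=x_i-\bar x$, and $L_w=\sum_ew_eb_eb_e^T$. The disagreement $\xi\in\mathcal D$ satisfies

$$\dot\xi=(I\otimes A-L_w(t)\otimes BK)\xi, \tag{4}$$

and the cost up to time $t$ is

$$J(t)=\frac1N\sum_{i,k}\int_0^t(x_k-x_i)^TQ(x_k-x_i)\,ds=2\int_0^t\xi^T(I\otimes Q)\xi\,ds .$$

*Impulses* are jumps of the state by vectors in $\mathcal D$, at finitely many times or at times tending to infinity. Their *total size* is the sum of their norms. No impulses act unless this is stated.

**Definition 1.** A solution achieves *consensus* if $\xi(t)\to0$, and *guaranteed-performance consensus* if also $J(\infty)<\infty$. Consensus is *robust* if it is achieved from every initial state under all impulses of finite total size.

**Remark 1.** In [7], absent links carry virtual weights that follow the same adaptive law. These do not enter the control, but they are assumed bounded there. The counterexamples in Theorem 3 and Example 1 satisfy that assumption too.

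## III. Consensus criteria under weight resets

This section first bounds the cost and proves that a connected permanent graph is sufficient. It then proves necessity, and finally modifies the reset rule. Put

$$W=\xi^T(I\otimes R)\xi,\qquad \alpha=\gamma N^2/8 .$$

The first result uses a truncated form of the Lyapunov function of [2], [3].

**Theorem 1.** *The following hold for every Riccati design and every switching signal.*

*(a) Let $H(t)\subseteq E(t)$ be any piecewise constant choice of connected spanning subgraphs. Let $n(t)$ be $|H(0)|$ plus the number of link insertions into $H$ during $(0,t]$. Then*

$$W(t)+J(t)\le W(0)+\alpha^2n(t).$$

*(b) If $G_\infty$ is connected, then consensus is robust, the cost is finite and all weights are bounded.*

*(c) If the dwell time is at least $T_d>0$ and $2Q\ge\chi R$ with $\chi>0$, then*

$$\limsup_{t\to\infty}W(t)\le(N-1)\alpha^2\Big(1+\frac1{1-e^{-\chi T_d}}\Big).$$

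*Proof.* By (3) and (4),

$$\dot W\le-\dot J+\gamma\|(I\otimes K)\xi\|^2-2\sum_ew_e\|(b_e^T\otimes K)\xi\|^2. \tag{5}$$

In particular $\dot W\le2\nu W$ for a constant $\nu\ge0$, so solutions exist for all time. Under impulses of finite total size, this gives $\sqrt{W(t)}\le e^\nu\sqrt{W(s)}+o(1)$ as $t\to\infty$, uniformly for $s\in[t-1,t]$. Averaging over $s$ shows that

$$J(\infty)<\infty\quad\Longrightarrow\quad\xi(t)\to0. \tag{6}$$

Let $V=W+\sum_{e\in H(t)}(\alpha-w_e)_+^2$. Since $w_e+(\alpha-w_e)_+\ge\alpha$, between jumps one has

$$\dot V\le-\dot J+\gamma\|(I\otimes K)\xi\|^2-2\alpha\sum_{e\in H}\|(b_e^T\otimes K)\xi\|^2\le-\dot J, \tag{7}$$

where the last step uses $2\alpha\cdot4/N^2=\gamma$. An insertion into $H$ raises $V$ by at most $\alpha^2$, and a deletion does not raise it. This proves (a).

For (b), let $H$ be a fixed spanning tree of $G_\infty$ from some time on. An impulse raises $\sqrt V$ by at most $\|R\|^{1/2}$ times its norm. Hence $V$ is bounded and its upward jumps are summable. By (7) the cost is finite, and (6) gives consensus. Every weight is at most $1+2\|K\|^2\int_0^\infty\|\xi\|^2dt$.

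For (c), let $H(t)$ be a spanning tree that changes only at switching times, and put $b=(N-1)\alpha^2$. Then $\dot V\le-\chi(V-b)$, and each jump of $V$ is at most $b$. Summing the resulting geometric series proves the claim. ∎

For necessity, let $A$ be exponentially unstable. Fix $N$ and symmetric $R_0,Q_0>0$ such that

$$R_0A+A^TR_0-K_0^TK_0+2Q_0\le0,\qquad K_0=B^TR_0. \tag{8}$$

Then

$$R=R_0/\gamma,\qquad Q=Q_0/\gamma \tag{9}$$

is a Riccati design for each $\gamma>0$, and every Riccati design arises in this way. Introduce

$$z=\gamma^{-3/2}\xi,\quad v_e=w_e/\gamma,\quad \delta=1/\gamma,\quad L=\sum_ev_eb_eb_e^T,\quad \mathcal A(L)=I\otimes A-L\otimes BK_0 .$$

The closed loop becomes

$$\dot z=\mathcal A(L(t))z+g,\qquad \dot v_e=\|y_e\|^2\ \ (e\in E(t)),\qquad y_e=(b_e^T\otimes K_0)z, \tag{10}$$

and an added link starts from $\delta$. Here $g=0$. A piecewise continuous term $g(t)\in\mathcal D$ is carried along for use in Section IV.

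For a time interval $\mathcal I$, write $m(\mathcal I)=\int_{\mathcal I}\|z\|^2dt$, and put $\kappa=2\|K_0\|^2$. Then

$$\begin{aligned}0\le v_e(t)-v_e(s)&\le\kappa\, m([s,t])&&\text{if $e$ is present throughout }[s,t],\\ 0\le v_e(t)&\le\delta+\kappa\, m([s,t])&&\text{otherwise.}\end{aligned} \tag{11}$$

Let $F_\lambda=A-\lambda BK_0$, and let $4a>0$ be the largest real part of an eigenvalue of $A$. Choose $\eta>0$ such that $F_\lambda$ has an eigenvalue with real part in $[3a,5a]$ for every $\lambda\in[0,\eta]$.

**Lemma 1.** *Let $\mathcal K\subseteq[0,\infty)\times[0,2a]$ be a closed set of pairs $(\lambda,\beta)$ for which $F_\lambda-\beta I$ is hyperbolic. There are symmetric matrices $S(\lambda,\beta)$, uniformly bounded on $\mathcal K$, such that*

$$S(F_\lambda-\beta I)+(F_\lambda-\beta I)^TS\ge I.$$

*Proof.* For $\lambda\ge1/2$, (8) shows that $S=-R_0/(2\lambda_{\min}(Q_0))$ works. The part of $\mathcal K$ with $\lambda\le1/2$ is compact. At each of its points, Lyapunov's theorem on the stable and antistable invariant subspaces gives an $S$ for which the left side is at least $2I$. That $S$ works in a neighborhood, and finitely many neighborhoods suffice. ∎

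The next lemma is the main step. Its bound does not depend on the length of the interval.

**Lemma 2.** *For every $\ell>0$ there is $\varepsilon>0$, independent of the switching signal and the weights, with the following property. Suppose that a solution of (10) satisfies*

$$\delta\le\varepsilon,\qquad\|z\|\le\varepsilon,\qquad\|g\|\le\varepsilon\|z\|$$

*on an interval $\mathcal I$ without impulses. If $A$ is hyperbolic, or if $\lambda_{\min}(L)\ge\eta$ throughout $\mathcal I$, then $m(\mathcal I)\le\ell$.*

*Proof.* Otherwise there is a sequence of switching signals, solutions and compact intervals $\mathcal I_n$ that satisfy the hypotheses with $\varepsilon_n\to0$ and have $m(\mathcal I_n)\ge\ell$. The index $n$ is mostly suppressed, and $o(1)$ refers to $n\to\infty$.

*Step 1: removing the switching.* Treat the pairs $e$ one at a time. Let $m_n$ be the supremum of $m$ over the subintervals of $\mathcal I_n$ throughout which $e$ is present.

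- If $\limsup m_n>0$, pass to a subsequence and replace $\mathcal I_n$ by such compact subintervals, with $m$ bounded away from zero. Put $e$ in a set $E_*$.
- If $m_n\to0$, discard an initial part of $\mathcal I_n$ that carries half of $m(\mathcal I_n)$. For large $n$, the link is absent somewhere in the discarded part. Hence $v_e\le\delta+\kappa m_n=o(1)$ on the remainder.

Both outcomes persist when the intervals shrink further. After all pairs have been treated, one may therefore assume that $m(\mathcal I_n)=\tau$ for a fixed $\tau\in(0,1]$, that every $e\in E_*$ is present throughout $\mathcal I_n$, and that

$$\sup_{\mathcal I_n}\|L-\tilde L\|=o(1),\qquad \tilde L(t)=\sum_{e\in E_*}v_e(t)b_eb_e^T. \tag{12}$$

The matrix $\tilde L(t)$ is nondecreasing on $\mathcal I_n$.

*Step 2: the surviving links learn almost nothing.* We show that

$$\int_{\mathcal I_n}\|y_e\|^2dt\to0\qquad(e\in E_*). \tag{13}$$

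Let $\Lambda$ be the set of $\lambda\ge0$ for which $F_\lambda$ is not hyperbolic. Its elements are zeros of the polynomial $\det(F_\lambda\otimes I+I\otimes F_\lambda)$. This polynomial is nonzero because $F_1$ is Hurwitz, so $\Lambda$ is finite.

Fix $\theta>0$ and an integer $M\ge1$, and put $h=\tau/M$. Below, $C$ denotes constants independent of $n$, $M$ and $\theta$, while $C_\theta$ may depend on $\theta$. Divide $\mathcal I_n$ into consecutive pieces $[t_{j-1},t_j]$, $j=1,\dots,M$, each with $m=h$. Put $L_j=\tilde L(t_j)$. Let $P_j$ be the spectral projector of $L_{j-1}$ for the eigenvalues at distance less than $\theta$ from $\Lambda$. On the $j$th piece, define

$$z^\perp=((I-P_j)\otimes I)z,\qquad r_j=\int_{t_{j-1}}^{t_j}\|z^\perp\|^2dt,\qquad \Delta_{j,e}=\int_{t_{j-1}}^{t_j}\|y_e\|^2dt\le\kappa h .$$

By (1), (11) and (12), $\|\dot z-\mathcal A(L_{j-1})z\|\le(Ch+o(1))\|z\|$ on this piece. Apply Lemma 1 to the pairs $(\lambda,0)$ with $\operatorname{dist}(\lambda,\Lambda)\ge\theta$. In an orthonormal eigenbasis of $L_{j-1}$, let $\mathcal S$ be block diagonal, with block $S(\lambda,0)$ for each such eigenvalue and zero blocks otherwise. Then $\|\mathcal S\|\le C_\theta$ and

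$$\frac d{dt}z^T\mathcal Sz\ge\|z^\perp\|^2-C_\theta(h+o(1))\|z\|^2 .$$

Integrate over the piece and sum over $j$. The boundary terms total at most $2MC_\theta\varepsilon_n^2$, so

$$\sum_jr_j\le C_\theta h+o(1). \tag{14}$$

Next, $\|y_e\|^2\le\kappa\|P_jb_e\|^2\|z\|^2+2\kappa\|z^\perp\|^2$, which gives $\Delta_{j,e}\le\kappa h\|P_jb_e\|^2+2\kappa r_j$. Multiply by $\Delta_{j,e}/h$ and sum over $E_*$. Since $L_j-L_{j-1}=\sum_{e\in E_*}\Delta_{j,e}b_eb_e^T$,

$$\frac1h\sum_{e\in E_*}\Delta_{j,e}^2\le\kappa\operatorname{tr}\big(P_j(L_j-L_{j-1})\big)+Cr_j. \tag{15}$$

To sum the traces, define

$$\varphi(s)=\min\{1,(2-\operatorname{dist}(s,\Lambda)/\theta)_+\},\qquad\psi(s)=\int_{-\infty}^s\varphi .$$

Then $0\le\psi\le4\theta|\Lambda|$. Since $\varphi$ is $1/\theta$-Lipschitz,

$$\varphi(s)(s'-s)\le\psi(s')-\psi(s)+(s'-s)^2/(2\theta).$$

Take orthonormal eigenpairs $(s,u)$ of $L_{j-1}$ and $(s',u')$ of $L_j$. Multiply this inequality by $(u^Tu')^2$ and sum over both bases, as in the usual proof of Klein's trace inequality. The result is

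$$\operatorname{tr}\big(\varphi(L_{j-1})(L_j-L_{j-1})\big)\le\operatorname{tr}\psi(L_j)-\operatorname{tr}\psi(L_{j-1})+\frac{\|L_j-L_{j-1}\|_F^2}{2\theta}.$$

Now $P_j\le\varphi(L_{j-1})$, $L_j-L_{j-1}\ge0$ and $\|L_j-L_{j-1}\|_F\le Ch$. Telescoping therefore gives

$$\sum_j\operatorname{tr}\big(P_j(L_j-L_{j-1})\big)\le C\theta+C_\theta h. \tag{16}$$

By the Cauchy–Schwarz inequality and (14)–(16), each $e\in E_*$ satisfies

$$\Big(\int_{\mathcal I_n}\|y_e\|^2dt\Big)^2\le\frac\tau h\sum_j\Delta_{j,e}^2\le C\theta+C_\theta h+o(1).$$

Letting $n\to\infty$, then $M\to\infty$, and finally $\theta\to0$ proves (13).

*Step 3: the contradiction.* Let $\Pi$ be the orthogonal projector onto the span of $\{b_e:e\in E_*\}$. Put $z'=(\Pi\otimes I)z$ and $z''=z-z'$. One has $\tilde L=\Pi\tilde L\Pi\ge0$ and $\|(I\otimes K_0)z'\|^2\le C\sum_{e\in E_*}\|y_e\|^2$. Hence (8) and (12) yield

$$\frac d{dt}z'^T(I\otimes R_0)z'\le-2\lambda_{\min}(Q_0)\|z'\|^2+C\sum_{e\in E_*}\|y_e\|^2+o(1)\|z\|^2 .$$

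By (13), $\int_{\mathcal I_n}\|z'\|^2dt\to0$.

If $A$ is not hyperbolic, then $\lambda_{\min}(L)\ge\eta$ by hypothesis. So (12) forces $\Pi=I$ and $z''=0$. If $A$ is hyperbolic, then $\|\dot z''-(I\otimes A)z''\|\le o(1)\|z\|$, and Lemma 1 gives

$$\frac d{dt}z''^T(I\otimes S(0,0))z''\ge\|z''\|^2-o(1)\|z\|^2 .$$

In both cases $\int_{\mathcal I_n}\|z''\|^2dt\to0$. Thus $m(\mathcal I_n)\to0$, which contradicts $m(\mathcal I_n)=\tau$. ∎

The last lemma gives an instability function of Chetaev type, with constants that stay uniform when some weights are very large.

**Lemma 3.** *There are $C_1,\rho>0$ with the following property. For every symmetric $L_*\ge0$ on $\mathbf 1^\perp$ with $\lambda_{\min}(L_*)\le\eta$, there exist $\beta\in[a,2a]$, a quadratic form $q$ on $\mathcal D$ with $|q(z)|\le C_1\|z\|^2$, and a unit vector $p$ with $q(p)\ge1/(8a)$, such that*

$$\|\dot z-\mathcal A(L_*)z\|\le\rho\|z\|\quad\Longrightarrow\quad\frac d{dt}q(z)\ge2\beta q(z)+\frac12\|z\|^2. \tag{17}$$

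*Proof.* The operator $\mathcal A(L_*)$ has $(N-1)d$ eigenvalues. So some $\beta\in[a,2a]$ is at distance at least $a/(2Nd)$ from all their real parts. Apply Lemma 1 to the closed set of pairs for which the spectrum of $F_\lambda-\beta I$ is at least that far from the imaginary axis. This set does not depend on $L_*$. Diagonalizing $L_*$ gives a symmetric $\mathcal S$ with $\|\mathcal S\|\le C_1$ and

$$\mathcal S(\mathcal A(L_*)-\beta I)+(\mathcal A(L_*)-\beta I)^T\mathcal S\ge I. \tag{18}$$

Then (17) holds for $q(z)=z^T\mathcal Sz$ and $\rho=1/(4C_1)$. By the choice of $\eta$, $\mathcal A(L_*)-\beta I$ has an eigenvalue with real part in $[a,4a]$. Evaluating (18) on a corresponding complex unit eigenvector shows that the largest eigenvalue of $\mathcal S$ is at least $1/(8a)$. ∎

**Theorem 2.** *Let $A$ be exponentially unstable, and fix $N$, $R_0$ and $Q_0$ as in (8). There is $c>0$ such that the following hold for the design (9) with any $\gamma\ge1/c$, any switching signal with $G_\infty$ disconnected, and any initial state.*

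*(a) There are impulses of arbitrarily small total size under which consensus is not achieved.*

*(b) If $A$ is also hyperbolic, then the solution without impulses satisfies one of two alternatives:*

- *$\limsup_{t\to\infty}\|\xi(t)\|\ge c\gamma^{3/2}$ and $J(\infty)=\infty$;*
- *$\xi(t)\to0$, but the linear system (4), with the weights generated by this solution, has an exponentially growing solution in $\mathcal D$.*

*Proof.* Put

$$\omega=\frac1{2N}\min\Big\{\eta,\frac{\rho}{\|BK_0\|}\Big\},\qquad\ell=\frac{\omega}{3\kappa}.$$

Take $\varepsilon$ from Lemma 2, and choose $0<c\le\min\{\varepsilon,\omega/3,\rho/2\}$ with $2C_1c^2<\ell$. Then $\delta+2\kappa\ell\le\omega$. In part (a) we allow any $g$ with $\|g\|\le c\|z\|$. By (1), the hypothesis of (17) holds for $L_*=\sum_ev_e^*b_eb_e^T$ whenever

$$|v_e(t)-v_e^*|\le\omega\quad\text{for all pairs }e. \tag{19}$$

(a) Consider a solution that has received finitely many impulses and satisfies $z\to0$. Let $0<r<c$. We claim that one further impulse of norm at most $r$, applied to $z$ at a suitable and arbitrarily late time, makes $\|z\|$ reach $c$.

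First, $\lambda_{\min}(L(s))<\eta$ at arbitrarily late times $s$. Otherwise Lemma 2 gives $m([s_0,\infty))\le\ell$ for some $s_0$. By (11), all nonpermanent weights are then eventually at most $\omega$. A unit vector in $\mathbf 1^\perp$ that is constant on the components of $G_\infty$ gives $\lambda_{\min}(L)\le N\omega<\eta$, a contradiction.

Let $M=\binom N2$, and choose $T$ with

$$e^{2aT}r^2/(32a)>C_1c^2. \tag{20}$$

Choose $s$ with $\lambda_{\min}(L(s))<\eta$, so late that $\|z\|\le r/2$ on $[s,\infty)$ and $m([s,s+(M+1)T])\le\ell$. For each link of $E(s)$, mark the first time after $s$ at which it is removed, if there is one. At most $M$ times are marked. So one of the $M+1$ intervals $(s+jT,s+(j+1)T)$, $0\le j\le M$, contains no mark. Call it $(s',s'+T)$.

Put $v_e^*=v_e(s)$ if $e$ is present throughout $[s,s']$, and $v_e^*=0$ otherwise. Links of the first kind remain present on $[s,s'+T)$. Also $0\le L_*\le L(s)$, so Lemma 3 applies. At time $s'$, apply the impulse that makes $z(s')=rp/2$. Its norm is at most $r$, and $q(z(s'))\ge r^2/(32a)$.

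Suppose that the new solution has $\|z\|<c$ on $[s',s'+T)$. As long as $m([s',t])\le\ell$, (11) gives $|v_e(t)-v_e^*|\le\delta+2\kappa\ell$, so (19) holds. By (17), $q$ stays positive and

$$m([s',t])\le2q(z(t))\le2C_1c^2<\ell .$$

By continuity, (19) therefore holds on all of $[s',s'+T)$. Then $q$ grows by a factor of at least $e^{2aT}$ over this interval, and (20) contradicts $q\le C_1c^2$. The claim follows.

Now apply the claim repeatedly, with values of $r$ whose sum is as small as desired. Place each impulse at least one time unit after the preceding visit to $\|z\|=c$. If at some stage the solution does not tend to zero, stop. Otherwise $\|z\|=c$ at times tending to infinity. Consensus fails in either case.

(b) If $\limsup\|z\|\ge c$, the first alternative holds by (6). Otherwise choose $s_0$ such that on $[s_0,\infty)$ one has $\|z\|\le c$ and all permanent links are present. Lemma 2 gives $m([s_0,\infty))\le\ell$, so $\xi\to0$ by (6).

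Put $v_e^*=v_e(s_0)$ for permanent links and $v_e^*=0$ for the other pairs. Then $\lambda_{\min}(L_*)=0$. By (11), (19) holds from some time $s_1$ on. System (4) has coefficient matrix $\mathcal A(L(t))$. By (17), its solution with value $p$ at time $s_1$ grows at least like $e^{at}$. ∎

**Corollary 1.** *For a switching signal on $N$ agents, the following are equivalent.*

1. *The permanent graph is connected.*
2. *Guaranteed-performance consensus is achieved for linear agents of every order, every Riccati design and every initial state.*
3. *Consensus is achieved for all of these.*

*Moreover, there is $c=c(N)>0$ with the following property. If the permanent graph is disconnected, $A=B=I_{N-1}$, $R=Q=(4/\gamma)I$ and $\gamma\ge1/c$, then $\limsup\|\xi(t)\|\ge c\gamma^{3/2}$ whenever $x_1(0),\dots,x_N(0)$ are affinely independent.*

*Proof.* Theorem 1(b) gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. It remains to prove the last assertion, which gives 3 ⇒ 1.

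The matrices $R_0=Q_0=4I$ satisfy (8). Form the $N\times(N-1)$ matrix with rows $\xi_i^T$. Its columns solve $\dot\phi=(I-4L(t))\phi$, and by affine independence they initially form a basis of $\mathbf 1^\perp$. If $\xi\to0$, then every solution of this equation in $\mathbf 1^\perp$ tends to zero, and so does every solution of (4) in $\mathcal D$. This excludes the second alternative of Theorem 2(b). ∎

**Remark 2.** For a single exponentially unstable agent model and the design (9) with $\gamma\ge1/c$, Theorems 1(b) and 2(a) show that consensus is robust exactly when $G_\infty$ is connected. The constant $c$ does not depend on the switching signal, so the lower bound on the bursts persists even if the switching intervals tend to infinity. For a fixed dwell time, Theorem 1(c) gives $\limsup\|\xi\|=O(\gamma^{3/2})$ under (9). The exponent in Corollary 1 is therefore exact.

**Remark 3.** Suppose that $d=1$ and no link is permanent. Then $L_*=0$ in the proof of Theorem 2(b), and (18) makes $q$ positive definite. Applying (17) to $z$ itself shows that the first alternative holds whenever $\xi(0)\ne0$.

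Theorem 2 covers all switching signals with a disconnected permanent graph, but it needs a large translation factor. The next result covers all designs, for one switching signal on a large network.

**Theorem 3.** *Let $A$ be exponentially unstable, and fix any Riccati design. For every sufficiently large $N$, there is a periodic switching between two connected graphs under which almost every initial state fails to reach consensus. The disagreement and all weights, including the virtual weights of [7], remain bounded.*

*Proof.* Take $N\ge5$ so large that $A-4\sin^2(\pi/N)BK$ is exponentially unstable. Alternate between the cycle, for one time unit, and its complement, for time $T$. Both graphs are connected. Theorem 1(c) bounds $\xi$. Every pair is reset once per period, so all weights are bounded as well.

All present weights restart at each switch, so one period defines a real-analytic map $\Phi:\mathcal D\to\mathcal D$ with $\Phi(0)=0$. Its derivative at zero is $e^{\mathcal A_2T}e^{\mathcal A_1}$, where $\mathcal A_1$ and $\mathcal A_2$ are the matrices in (4) for the two graphs with unit weights. This derivative is invertible. Since $4\sin^2(\pi/N)$ is a Laplacian eigenvalue of the cycle, its spectral radius exceeds 1 for small $T>0$. Fix such a $T$.

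By the center-stable manifold theorem [12, Theorem III.7], the points whose forward orbits stay in a sufficiently small neighborhood of zero lie in a $C^1$ disc of positive codimension. Every orbit tending to zero thus starts in a preimage of this disc under some iterate of $\Phi$. The analytic function $\det D\Phi$ is not identically zero, so $\Phi$ is a local diffeomorphism outside a null set. Preimages of null sets are therefore null, and the assertion follows. This last argument is standard; compare [13]. ∎

**Remark 4.** Theorem 3 meets all hypotheses of [7, Theorem 1], so the gains prescribed there do not ensure consensus in general. The Lyapunov function in [7, Eq. (10)] contains terms $\gamma_{ik}-w_{ik}$, where $\gamma_{ik}$ is the assumed bound on the weight. These terms jump upward at resets, while the proof controls only the derivative between switching times.

A weight for each former neighbor, as stored in [3], is not needed to restore the guarantee. Let agent $i$ store one number $\bar w_i$, the maximum of 1 and all weights that its links have had so far.

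**Corollary 2.** *Suppose that an added link $\{i,k\}$ starts from $\max\{\bar w_i,\bar w_k\}$. Then every Riccati design achieves consensus with bounded weights, under every switching signal of Section II, and*

$$J(\infty)\le W(0)+\binom N2\alpha^2 .$$

*Proof.* Put $\hat w_e(t)=\sup_{s\le t}w_e(s)$. Under the new rule, $\hat w_e=w_e$ whenever $e$ is present. Hence $V=W+\sum_e(\alpha-\hat w_e)_+^2$, summed over all pairs, satisfies (7) with $H=E(t)$ and never jumps upward. This gives the cost bound, and (6) gives consensus. Finally, $\max_i\bar w_i$ is continuous and grows at rate at most $2\|K\|^2\|\xi\|^2$, which is integrable. ∎

## IV. Extensions to Lipschitz nonlinear agents

Consider the agents

$$\dot x_i=Ax_i+f(x_i)+Bu_i,\qquad\|f(x)-f(x')\|\le\mu\|x-x'\|, \tag{21}$$

under the same protocol. The design inequality of [7, Theorem 2] is

$$RA+A^TR-\gamma RBB^TR+R^2+\mu^2I+2Q\le0,\qquad K=B^TR. \tag{22}$$

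It implies (8) for $R_0=\gamma R$ and $Q_0=\gamma Q$.

**Theorem 4.** *Under (22), Theorem 1 and Corollary 2 hold for the agents (21). Suppose in addition that $A$ is exponentially unstable, $\gamma\ge1/c$ and $\mu\le c$, where $c$ is the constant of Theorem 2 for $R_0=\gamma R$ and $Q_0=\gamma Q$. Then consensus under the original reset rule is robust if and only if $G_\infty$ is connected.*

*Proof.* Since $\sum_i\xi_i=0$, the nonlinearity adds to $\dot W$ the term

$$2\sum_i\xi_i^TR\big(f(x_i)-f(\bar x)\big)\le\sum_i\xi_i^T(R^2+\mu^2I)\xi_i .$$

So (22) gives (5). The proofs of Theorem 1 and Corollary 2 use only (5) and the adaptive law.

After rescaling, (10) holds with $g$ equal to the orthogonal projection onto $\mathcal D$ of the vector with blocks $\gamma^{-3/2}(f(x_i)-f(\bar x))$. Thus $\|g\|\le\mu\|z\|\le c\|z\|$, which the proof of Theorem 2(a) allows. ∎

The additional hypotheses can be met for every stabilizable pair with exponentially unstable $A$. Choose $R_0$ and $Q_0$ so that (8) is strict, then take $\gamma$ large, and then take $\mu$ small.

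## V. Illustrative examples

**Example 1 (four first-order agents).** Let $N=4$, $A=5$, $B=R=Q=1$ and $\gamma=12$, so that (3) holds with equality. Alternate between the complementary paths $1\!-\!2\!-\!3\!-\!4$ and $3\!-\!1\!-\!4\!-\!2$, with any fixed switching interval. As in Theorem 3, the disagreement and all actual and virtual weights are bounded.

If $\xi\to0$, then all present weights are eventually below $1.1$. By (1), $\|L_w\|\le4.4$, so $\frac d{dt}\|\xi\|^2\ge1.2\|\xi\|^2$ from some time on. Hence consensus occurs only when $\xi(0)=0$, however long the switching interval is.

**Example 2 (the cost of an added link).** Taking $H=E$ in Theorem 1(a) bounds the cost per added link by $\alpha^2=\gamma^2N^4/64$. This example shows that the order is attained.

Let $N\ge5$ be odd, $A=B=I_2$, and $R=Q=rI_2$ with $r=4/\gamma$. With any fixed interval $T$, alternate between the two edge-disjoint cycles that join $i$ to $i\pm s$ modulo $N$, for $s=1,2$. Start from a regular polygon. The solution keeps the form

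$$x_i(t)=\varrho(t)\big(\cos(2\pi i/N),\ \sin(2\pi i/N)\big)^T,\qquad\varrho>0,$$

and all present links have a common weight $w$. With $\lambda_s=4\sin^2(\pi s/N)$, substitution into (2) gives

$$\dot\varrho=(1-r\lambda_sw)\varrho,\qquad\dot w=r^2\lambda_s\varrho^2,\qquad\dot J=2rN\varrho^2 .$$

Put $\Omega=\alpha/(8\pi^2)$, so that $r\lambda_s\le1/\Omega$. Let $\Delta_j$ be the increase of $w$ during the $j$th interval. Then

$$\ln\frac{\varrho(nT)}{\varrho(0)}\ge T\sum_{j=1}^n\Big(1-\frac{1+\Delta_j}\Omega\Big),\qquad J(nT)\ge2N\Omega\sum_{j=1}^n\Delta_j .$$

Theorem 1(c) bounds $\varrho$ from above, so $\sum_{j\le n}\Delta_j\ge n(\Omega-1)-O(1)$. Exactly $nN$ links are added during $[0,nT)$. Whenever $\Omega\ge2$, it follows that

$$\frac{\alpha^2}{64\pi^4}\le\liminf_{n\to\infty}\frac{J(nT)}{nN}\le\limsup_{n\to\infty}\frac{J(nT)}{nN}\le\alpha^2 .$$

Neither bound depends on the switching interval or on the size of the initial polygon.

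## VI. Conclusions

For undirected topologies that are connected at every instant, the adaptive protocol with weight resets works for all linear agents, Riccati designs and initial states exactly when the permanent links form a connected graph. At low gains, a network of exponentially unstable agents cannot rebuild lost coupling while its disagreement tends to zero, so rare or staggered resets do not give robust consensus. Each added link has a worst-case cost of order $\gamma^2N^4$ when $\gamma N^2$ is large. One stored number per agent restores a cost bound independent of the switching.

Two points remain open. The constant $c$ comes from a compactness argument and is not explicit. Also, for a prescribed agent model and a general switching signal, it is not proved here that the second alternative of Theorem 2(b) occurs only on a null set of initial states.
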